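# How Robust Is Noise Regularization in Two-Stage Optimization with Covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recourse plan that depends on a covariate can be protected against overfitting by perturbing the covariate, either at random or adversarially. We determine how these two protections compare. For convex recourse in $\mathbb R^n$, every plan can be converted into one whose adversarial cost is at most a constant times the original cost under noise. The best constant is the reciprocal of the least overlap of $n+1$ translates of the noise density. With $d$ covariates, the least noise that achieves a factor $\exp(\lambda)$, $0<\lambda\le2$, against perturbations of size $\delta$ is asymptotically $\delta d\sqrt{1-n^{-2/d}}/\lambda$. For Gaussian noise, an asymptotically optimal conversion needs $O(n\log n)$ evaluations of the plan and one linear program. Conversely, on $N$ data points in any dimension, Gaussian noise of level $\sigma$ is asymptotically no more harmful than an adversary of radius $\sigma\sqrt{2n\log(N)/(n+1)}$, and this radius is sharp.

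## 1 Introduction

We study the two-stage problems with covariates of Van Parys and Bennouna (2022). A decision $z_0\in Z_0$ is taken first. A covariate $\tilde\xi'\in\mathbb R^d$ is then revealed, and a recourse decision in $Z\subseteq\mathbb R^n$ is chosen before the outcome $\tilde\xi\in\Xi$ becomes known. Let $M$ be the distribution of $(\tilde\xi',\tilde\xi)$ and $\mathcal F$ the set of Borel plans $z:\mathbb R^d\to Z$. The optimal cost is

$$v^\star(M)=\inf_{z_0\in Z_0,\,z\in\mathcal F}\ \ell_0(z_0)+\mathbb E\big[\ell(z_0,z(\tilde\xi'),\tilde\xi)\big].\tag{1}$$

**Assumption 1.1** (Convexity and Regularity). *The sets $Z_0$ and $Z$ are nonempty, convex and compact. The loss $\ell_0\ge0$ is convex and Lipschitz. The loss $\ell$ is Lipschitz, convex in $(z_0,z)$ and takes values in $[0,L]$.*

This assumption is in force throughout. The following problem will turn out to be extremal.

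**Example 1.2** (Supplier Failure). *One unit of demand is split among $n+1$ suppliers, of which exactly one, $\tilde\xi\in\{0,\dots,n\}$, fails. The set $Z$ is an $n$-dimensional simplex with barycentric coordinates $z^{(0)},\dots,z^{(n)}$. The loss is the undelivered share $z^{(\xi)}$, and $\ell_0=0$. For $n=1$ this is a newsvendor with binary demand.*

**Random Perturbations** Replacing $M$ by the empirical distribution $M_N$ of $N$ observations lets the plan memorize the data. Van Parys and Bennouna prevent this by adding independent noise $\tilde e$ with density $k$ to the covariate:

$$v_k(M)=\inf_{z_0,z}V(z_0,z),\qquad V(z_0,z)=\ell_0(z_0)+\mathbb E\big[\ell(z_0,z(\tilde\xi'+\tilde e),\tilde\xi)\big].\tag{2}$$

We absorb their bandwidth into $k$, and write $v_\sigma$ when $\tilde e\sim\mathcal N(0,\sigma^2I)$.

**Adversarial Perturbations** They contrast this approach with Wasserstein robust formulations. The formulation of order infinity, in which an adversary moves each covariate by at most $\delta$, is

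$$w_\delta(M)=\inf_{z_0,z}W(z_0,z),\qquad W(z_0,z)=\ell_0(z_0)+\mathbb E\Big[\sup_{\|b\|\le\delta}\ell(z_0,z(\tilde\xi'+b),\tilde\xi)\Big].\tag{3}$$

The supremum is universally measurable, so this expectation is well defined.

We ask which adversary a given noise is worth. In particular, does a good solution of (2) contain a good solution of (3)?

The obvious attempts fail. Take Example 1.2 with $n=d=1$, data $(-R,0)$ and $(R,1)$, and Gaussian noise. The optimal plan in (2) costs $\Phi(-R/\sigma)$, where $\Phi$ is the normal distribution function. Whether this plan is implemented with fresh noise or averaged over the noise, an adversary raises its cost to $\Phi(-(R-\delta)/\sigma)$. The ratio of the two costs is unbounded in $R$.

### 1.1 Related Work

Zhang et al. (2024) solve a Wasserstein robust problem over all plans for the newsvendor. Bertsimas et al. (2022) study two-stage problems with Wasserstein sets of order infinity. Fawzi et al. (2016) and Franceschi et al. (2018) compare random and adversarial perturbations for a fixed classifier with a nearly flat boundary. Our comparison concerns optimal costs and assumes no regularity of the plan.

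The closest work is on randomized smoothing. For Gaussian noise, the bounds of Cohen et al. (2019) and Salman et al. (2019) turn a second-stage cost $c$ into $L\Phi(\Phi^{-1}(c/L)+\delta/\sigma)$, which is not bounded by a multiple of $c$. For scalar decisions, median smoothing (Chiang et al. 2020) yields the factor $1/\Phi(-\delta/\sigma)$. We show that the optimal factor is half of this. For vector decisions a coordinatewise median need not be feasible, and center smoothing (Kumar and Goldstein 2021) controls a prescribed distance between outputs.

The volume argument of Ashtiani et al. (2023) gives a factor of order $(1-\delta/h)^{-d}$ for uniform noise on a ball of radius $h$. It therefore needs $h$ of order $d\delta$. The known obstructions (Blum et al. 2020, Yang et al. 2020) compare two translates of the noise at a time and require only $h$ of order $\sqrt d\,\delta$. We close this gap for convex problems and show that the answer depends on the dimension of the decision.

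### 1.2 Contributions

1. We find the best constant $C$ in $w_\delta\le Cv_k$ for every noise density and all $d$, $n$ and $\delta$ (Theorem 2.3). It is attained by a conversion of plans that uses neither the loss nor the data.
2. We find the least amount of noise that achieves a given factor, with its exact leading constant (Theorem 2.5).
3. For Gaussian noise we give a polynomial-time conversion that uses finitely many samples and has no additive error (Theorem 2.6).
4. We find the critical radius for the reverse comparison (Theorem 3.2).

For Gaussian noise, the results combine into

$$\exp\!\Big(-s\sqrt{2\log(n+1)}-\tfrac{s^2}2\Big)\,w_{s\sigma}(M_N)\ \le\ v_\sigma(M_N)\ \le\ w_{(1+\epsilon)\sigma\sqrt{\frac{2n}{n+1}\log N}}(M_N)+o(1)L$$

for all $s\ge0$, with $n$ and $\epsilon>0$ fixed and $N\to\infty$. Neither bound depends on the covariate dimension.

### 1.3 Notation

Norms are Euclidean, $|A|$ is Lebesgue measure, and $\mathcal C$ is the set of continuous convex functions $f:Z\to\mathbb R_+$. We use two classical theorems; see Danzer et al. (1963).

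*Helly's theorem.* A finite family of convex sets in $\mathbb R^n$, or any family of compact convex sets, has a common point if every subfamily of at most $n+1$ sets does.

*Jung's theorem.* Any $n+1$ points of a Euclidean space with mutual distances at most $D$ lie in a ball of radius $D\sqrt{n/(2n+2)}$.

## 2 From Regularized to Robust Formulations

### 2.1 Comparison

**Definition 2.1** (Overlap). *For $m\ge2$ let*

$$\tau_m(k,\delta)=\inf_{\|b_1\|,\dots,\|b_m\|\le\delta}\ \int\min_{j\le m}k(y+b_j)\,\mathrm dy.$$

The integral is the Doeblin coefficient of the $m$ translates; see Makur and Singh (2024). The next proof follows the pattern of the classical derivation of the centerpoint theorem from Helly's theorem.

**Proposition 2.2** (Conversion). *Let $\tau=\tau_{n+1}(k,\delta)>0$. For every $z\in\mathcal F$ there is $\bar z\in\mathcal F$ such that*

$$\tau f(\bar z(x+b))\le\mathbb E\big[f(z(x+\tilde e))\big]\qquad\forall f\in\mathcal C,\ x\in\mathbb R^d,\ \|b\|\le\delta.\tag{4}$$

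*Proof.* For $u\in\mathbb R^d$ and $\|b\|\le\delta$ define the compact convex set

$$K_b(u)=\Big\{c\in Z:\ \tau f(c)\le\int f(z(u+y))\,k(y+b)\,\mathrm dy\quad\forall f\in\mathcal C\Big\}.$$

Given $b_0,\dots,b_n$, put $g(y)=\min_jk(y+b_j)$, $t=\int g\ge\tau$ and $c=t^{-1}\int z(u+y)g(y)\,\mathrm dy\in Z$. For every $f\in\mathcal C$ and every $j$,

$$\tau f(c)\le tf(c)\le\int f(z(u+y))g(y)\,\mathrm dy\le\int f(z(u+y))k(y+b_j)\,\mathrm dy.$$

The middle step is Jensen's inequality, and the other two use $f\ge0$. Thus any $n+1$ of the sets $K_b(u)$ meet. By Helly's theorem, $K(u)=\bigcap_{\|b\|\le\delta}K_b(u)$ is nonempty.

The integral defining $K_b(u)$ is continuous in $u$, being a convolution of a bounded and an integrable function. Hence $K$ has a closed graph and admits a Borel selection $\bar z$ (Rockafellar and Wets 2009, Corollary 14.6). At $u=x+b$ the integral equals $\mathbb E[f(z(x+\tilde e))]$, which proves (4). □

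We say that $k$ *achieves the factor* $C$ if $w_\delta(M)\le Cv_k(M)$ for every problem with recourse dimension $n$ and every $M$.

**Theorem 2.3** (Best Constant). *The density $k$ achieves the factor $C$ if and only if $C\,\tau_{n+1}(k,\delta)\ge1$. The condition is necessary already for empirical distributions on $n+1$ points.*

*Proof.* Suppose $C\tau\ge1$. Apply (4) with $f=\ell(z_0,\cdot,\xi)$ and $x=\xi'$, and integrate against $M$. Since $\ell_0\ge0$ and $\tau\le1$, we obtain $\tau W(z_0,\bar z)\le V(z_0,z)$.

Conversely, take Example 1.2 with data $(-b_j,j)$, $j=0,\dots,n$, where $\|b_j\|\le\delta$. The adversary can move every covariate to the origin, so

$$w_\delta\ge\inf_z\frac1{n+1}\sum_jz^{(j)}(0)=\frac1{n+1}.$$

On the other hand,

$$v_k=\inf_z\frac1{n+1}\int\sum_jz^{(j)}(y)k(y+b_j)\,\mathrm dy=\frac1{n+1}\int\min_jk(y+b_j)\,\mathrm dy.$$

Taking the infimum over the $b_j$ gives $C\tau\ge1$. □

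**Lemma 2.4** (Gaussian Noise). *Let $k$ be the density of $\mathcal N(0,\sigma^2I)$ and $s=\delta/\sigma$. Then*

$$\tau_2=2\Phi(-s),\qquad\tau_m\ge\exp\big(-s\sqrt{2\log m}-s^2/2\big).$$

*If $d\ge m$ and $s=\lambda/\sqrt{2\log m}$ with $\lambda$ fixed, then $\tau_m\to\exp(-\lambda)$ as $m\to\infty$.*

*Proof.* Two translates at distance $D\le2\delta$ have overlap $2\Phi(-D/(2\sigma))$. For $m$ translates the overlap is

$$\mathbb E\Big[\exp\Big(-\max_j\big\{\langle G,b_j\rangle/\sigma+\|b_j\|^2/(2\sigma^2)\big\}\Big)\Big],\qquad G\sim\mathcal N(0,I).$$

The lower bound follows from Jensen's inequality and $\mathbb E[\max_j\langle G,b_j\rangle]\le\delta\sqrt{2\log m}$.

For orthogonal $b_j$ of length $\delta$ the overlap is $\exp(-s^2/2)\,\mathbb E[\exp(-s\max_{j\le m}G_j)]$. Here $s\max_jG_j\to\lambda$ in probability, and the integrand has second moment at most $\exp(2s^2)$. The limit follows by uniform integrability. □

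### 2.2 Optimal Noise

More noise gives a better factor but discards more of the covariate. Let $h^\star(d,n)$ be the infimum of $\mathbb E[\|\tilde e\|^2]^{1/2}$ over all densities that achieve the factor $\exp(\lambda)$ at radius $\delta$.

**Theorem 2.5** (Least Noise). *Fix $0<\lambda\le2$. As $\min(d,n)\to\infty$,*

$$h^\star(d,n)=(1+o(1))\,\frac{\delta\,d\sqrt{1-n^{-2/d}}}{\lambda}.$$

*Uniform noise on a ball is asymptotically optimal.*

Thus $h^\star\sim\delta\sqrt{2d\log n}/\lambda$ when $\log n=o(d)$. The order $d\delta$ of the volume argument is needed only when $n$ is exponential in $d$.

*Proof.* Scale so that $\delta=1$, and put $\alpha=\sqrt{1-n^{-2/d}}$. Since $1-\exp(-x)\ge\min(1,x)/2$, we have $d\alpha^2\to\infty$. By Theorem 2.3, it suffices to study the condition $\tau_{n+1}\ge\exp(-\lambda)$.

*Upper bound.* Let $k$ be uniform on the ball of radius $h=\rho d\alpha$, where $\rho>1/\lambda$ is fixed. Given $b_0,\dots,b_n$ and a unit vector $\theta$, put $A(\theta)=\max_j\langle\theta,b_j\rangle_+$. If $0\le r\le\sqrt{h^2-1}-A(\theta)$, then

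$$\|r\theta+b_j\|^2\le(r+A(\theta))^2+1\le h^2\qquad\forall j.$$

With $\theta$ uniform on the sphere, polar coordinates and Jensen's inequality give

$$\int\min_jk(y+b_j)\,\mathrm dy\ge\mathbb E\Big[\big(\sqrt{1-h^{-2}}-A/h\big)_+^d\Big]\ge\big(1-h^{-2}-\mathbb E[A]/h\big)_+^d.$$

By Lemma A.1(i), $\mathbb E[A]^2\le1-(2n+2)^{-2/(d-1)}$. This is at most $(1+o(1))\alpha^2$, because $1-\exp(-cx)\le c(1-\exp(-x))$ for $c\ge1$. Also $h^{-2}=o(1/d)$. Therefore $\tau_{n+1}\ge\exp(-1/\rho)-o(1)$, which eventually exceeds $\exp(-\lambda)$.

*Lower bound.* Let $k$ be any density with $\tau_{n+1}\ge\exp(-\lambda)-o(1)$. We bound its overlap at random translates by rearrangement, in the spirit of Paouris and Pivovarov (2017). Let $b,b_0,\dots,b_n$ be independent and uniform on the unit ball. Put $A_t=\{k>t\}$ and $p_A(y)=\mathbb P[y+b\in A]$. The layer cake formula gives

$$\tau_{n+1}\le\mathbb E\int\min_jk(y+b_j)\,\mathrm dy=\int_0^\infty\!\!\int p_{A_t}(y)^{n+1}\,\mathrm dy\,\mathrm dt.\tag{5}$$

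Riesz's inequality states that $\int f\,(g*h)$ does not decrease when the nonnegative functions $f,g,h$ are replaced by their symmetric decreasing rearrangements (Lieb and Loss 2001, Theorem 3.7). Let $A^*$ be the centered ball of volume $|A|$. Since $p_A$ is the convolution of $1_A$ with the density of $b$, the inequalities of Riesz and Hölder give

$$\|p_A\|_{n+1}^{n+1}=\int p_A^n\,p_A\le\int(p_A^n)^*\,p_{A^*}\le\|p_A\|_{n+1}^n\|p_{A^*}\|_{n+1}.$$

We may therefore replace each $A_t$ in (5) by the ball $A_t^*$, whose radius we denote by $r_t$.

Fix $\eta\in(0,1)$ and put $a=(1-\eta)\alpha$. Let $\beta$ be the probability that the first coordinate of $b$ exceeds $a$. Lemma A.1(ii) and $(1-\alpha^2)^{d/2}=1/n$ give

$$n\beta\ge\eta\alpha\sqrt{d/(2\pi)}\to\infty.$$

If $y\ne0$, $\|y\|\ge r_t-a$ and $\langle b,y/\|y\|\rangle>a$, then $y+b\notin A_t^*$. Hence $p_{A_t^*}(y)\le1-\beta$ for such $y$. As $p_{A_t^*}\le1$ and $\int p_{A_t^*}=|A_t|$,

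$$\int p_{A_t^*}^{n+1}\le|A_t|\big[(1-a/r_t)_+^d+(1-\beta)^n\big]\le|A_t|\big[\exp(-da/r_t)+\exp(-n\beta)\big].$$

The measure $|A_t|\,\mathrm dt$ is a probability measure. Let $R=r_t$ with $t$ drawn from it. Applying Lemma A.1(iii) at $v=(\lambda R/(da))^2$ gives

$$\exp(-\lambda)-o(1)\le\mathbb E[\exp(-da/R)]\le\exp(-\lambda)\Big(1+\frac\lambda2\Big(\frac{\lambda^2\mathbb E[R^2]}{d^2a^2}-1\Big)\Big).$$

Thus $\mathbb E[R^2]\ge(1-o(1))(da/\lambda)^2$. A centered ball has the least second moment among sets of its volume, so

$$\mathbb E[\|\tilde e\|^2]=\int_0^\infty\!\!\int_{A_t}\|y\|^2\,\mathrm dy\,\mathrm dt\ge\frac d{d+2}\,\mathbb E[R^2].$$

Letting $\eta\downarrow0$ completes the proof. □

### 2.3 Computation

Proposition 2.2 intersects infinitely many sets and does not give an algorithm. For Gaussian noise we can instead aggregate a few sampled decisions. When $z$ solves (2) for $M_N$, each sampled decision is the solution of one kernel-weighted convex problem.

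---

**Algorithm 1:** Leave-One-Out Aggregation

**Input:** a plan $z$, an observed covariate $u$, a noise level $\sigma$ and an integer $S>n+1$.

Draw $e_1,\dots,e_S$ independently from $\mathcal N(0,\sigma^2I)$ and put $c_j=z(u+e_j)$.

Find $c\in\mathbb R^n$ and $p\in\mathbb R^{S\times S}$ such that, for all $i,j$,

$$c=\sum_lp_{il}c_l,\qquad\sum_lp_{il}=1,\qquad p_{ii}=0,\qquad0\le p_{ij}\le\frac1{S-n-1}.$$

**return** $\hat z(u)=c$, with ties broken by any fixed measurable rule.

---

Without the upper bounds on $p_{ij}$, the feasible points $c$ form the safe area used in Byzantine agreement (Mendes et al. 2015). Discarding one point squares small failure probabilities, as with the Radon points of Clarkson et al. (1996). The upper bounds preserve the effect of averaging, which the sharp constant requires.

**Theorem 2.6.** *The linear program in Algorithm 1 is always feasible. For all $f\in\mathcal C$, $x\in\mathbb R^d$ and $b$ with $s=\|b\|/\sigma\le\sqrt{2\log S}$,*

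$$\mathbb E\big[f(\hat z(x+b))\big]\le\frac S{S-n-1}\exp\Big(s\sqrt{2\log S}+\frac{s^2}2\Big)\,\mathbb E\big[f(z(x+\tilde e))\big].$$

*Proof.* The constraints with a fixed index $i$ describe a convex set $D_i$ of points $c$. Any $n+1$ of these sets contain the average of the $S-n-1$ decisions with the remaining indices. Helly's theorem gives feasibility.

Let $f_j=f(c_j)$ and $K_t=\#\{j:f_j>t\}$. Using the row $i$ for which $f_i$ is largest, convexity gives

$$(S-n-1)f(c)\le\sum_jf_j-\max_jf_j=\int_0^\infty(K_t-1)_+\,\mathrm dt.\tag{6}$$

This proves the claim for $s=0$. For $s>0$, put $\gamma=s/\sqrt{2\log S}\in(0,1]$ and

$$P_t=\mathbb P[f(z(x+b+\tilde e))>t],\qquad Q_t=\mathbb P[f(z(x+\tilde e))>t].$$

The count $K_t$ is binomial with parameters $S$ and $P_t$. Since $(K-1)_+\le\min(K,K(K-1))$ for integers $K\ge0$,

$$\mathbb E[(K_t-1)_+]\le\min\big(SP_t,(SP_t)^2\big)\le(SP_t)^{1+\gamma}.$$

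Under $\mathcal N(x,\sigma^2I)$, the likelihood ratio $\Lambda$ of $\mathcal N(x+b,\sigma^2I)$ satisfies $\mathbb E[\Lambda^q]=\exp(q(q-1)s^2/2)$. Hölder's inequality with $q=1+1/\gamma$ yields

$$P_t^{1+\gamma}\le Q_t\,\mathbb E[\Lambda^q]^\gamma=Q_t\exp\big((1+1/\gamma)s^2/2\big).$$

Insert these bounds into (6), integrate over $t$, and use $\gamma\log S+s^2/(2\gamma)=s\sqrt{2\log S}$. □

The algorithm does not need to know $\delta$. With $S=\lceil(n+1)\log(3n+3)\rceil$ and $s=\lambda/\sqrt{2\log(n+1)}$, its factor tends to $\exp(\lambda)$ as $n\to\infty$. This matches Lemma 2.4, and it matches Theorem 2.5 when $\log n=o(d)$.

The guarantee is for noise drawn after the adversary has moved. Our lower bounds also apply to such randomized plans, since by Jensen's inequality their mean is a deterministic plan that is at least as good.

### 2.4 Out-of-Sample Performance

The conversion does not depend on $M$. It can therefore be applied to a plan fitted on data and evaluated under the true distribution.

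It also controls excess costs when the adversary sees the covariate but not the outcome. Put $\bar\ell(z_0,c,x)=\mathbb E[\ell(z_0,c,\tilde\xi)\mid\tilde\xi'=x]$ and

$$W^\circ(z_0,z)=\ell_0(z_0)+\mathbb E\Big[\sup_{\|b\|\le\delta}\bar\ell(z_0,z(\tilde\xi'+b),\tilde\xi')\Big].$$

**Corollary 2.7.** *In the setting of Proposition 2.2, for every $M$ and $z_0$,*

$$\tau\,\big(W^\circ(z_0,\bar z)-v^\star(M)\big)\le V(z_0,z)-v^\star(M).$$

*Proof.* Let $Q(x)=\min_{c\in Z}\bar\ell(z_0,c,x)$ and $F=\ell_0(z_0)+\mathbb E[Q(\tilde\xi')]\ge v^\star$. Apply (4) with $f=\bar\ell(z_0,\cdot,x)-Q(x)$ and integrate to obtain $\tau(W^\circ-F)\le V-F$. Now add $\tau(F-v^\star)\le F-v^\star$. □

For $\delta=0$ this recovers the inequality $v^\star\le v_k$ of Van Parys and Bennouna (2022, Lemma 2.1). The overlap is unchanged when the noise and $\delta$ are scaled together. Hence any convergence rate for the out-of-sample cost of their regularized solution carries over, with the factor $1/\tau$, to such an adversary with radius proportional to the bandwidth.

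## 3 From Robust to Regularized Formulations

If $\|\tilde e\|\le h$, then trivially $v_k\le w_h$. For Gaussian noise this suggests a radius $\sigma\sqrt d$. We now show that on finite data the relevant radius does not grow with $d$. Throughout this section $\sigma=1$ without loss of generality, and the data are $(x_i,\xi_i)$, $i=1,\dots,N$, with $N\ge2$.

### 3.1 Posterior Samples

Let $I$ be uniform on $\{1,\dots,N\}$ and $X=x_I$. Put $Y_t=tX+B_t$ for an independent standard Brownian motion $B$, so that $Y_1$ is the noisy covariate. Given the path of $Y$ up to time $t$, the law of $I$ is

$$\pi_t(i)\propto\exp\big(\langle x_i,Y_t\rangle-t\|x_i\|^2/2\big).$$

The next lemma combines the pathwise form of Duncan's identity (Venkat and Weissman 2012) with the decay of posterior covariances used by Eldan (2020).

**Lemma 3.1.** *For every $\epsilon>0$ there is a positive sequence $p_N\to0$ with the following property. For every $d$ and $x_1,\dots,x_N\in\mathbb R^d$ there is $T\in(0,1]$ such that a fresh draw $I'$ from $\pi_T$ satisfies*

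$$\mathbb P\big[\|x_I-x_{I'}\|>2(1+\epsilon)\sqrt{\log N}\big]\le p_N.$$

*Proof.* Choose $\eta\in(0,1/2]$ with

$$\frac{4(1+\eta)}{(1-\eta)^2}+2\eta\le4(1+\epsilon)^2.$$

Let $a_t$ and $\Sigma_t$ be the mean and covariance of $x_i$ under $\pi_t$. Both are bounded. Itô's formula gives

$$\log(N\pi_t(I))=H_t+\tfrac12U_t,\qquad H_t=\int_0^t\langle X-a_r,\mathrm dB_r\rangle,\quad U_t=\int_0^t\|X-a_r\|^2\,\mathrm dr.\tag{7}$$

The left side is at most $\log N$. Itô's formula also gives $\mathrm da_t=\Sigma_t(\mathrm dY_t-a_t\,\mathrm dt)$, where $Y_t-\int_0^ta_r\,\mathrm dr$ is a Brownian motion in the filtration of $Y$. Consequently $m(t)=\mathbb E[\|X-a_t\|^2]$ satisfies $m'(t)=-\mathbb E[\operatorname{tr}\Sigma_t^2]$.

Taking expectations in (7) yields $\int_0^tm\le2\log N$. As $m$ is nonincreasing, $m(1-\eta)\le4\log N$. There is therefore $T\in[1-\eta,1]$ with

$$\mathbb E[\operatorname{tr}\Sigma_T^2]\le4\log(N)/\eta.\tag{8}$$

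The process $\exp(-\eta H_t-\eta^2U_t/2)$ is a martingale with mean one. Hence $-H_T\le\eta U_T/2+\eta\log N$ with probability at least $1-N^{-\eta^2}$. On that event (7) gives $(1-\eta)U_T\le2(1+\eta)\log N$. With $\bar a=T^{-1}\int_0^Ta_t\,\mathrm dt$, Jensen's inequality then gives

$$\|X-\bar a\|^2\le\frac{U_T}T\le\frac{2(1+\eta)}{(1-\eta)^2}\log N.\tag{9}$$

Given the path up to $T$, the points $X$ and $X'=x_{I'}$ are independent and identically distributed. In particular, (9) holds for $X'$ with the same probability.

Put $O=\langle X-\bar a,X'-\bar a\rangle$, $\Delta=a_T-\bar a$ and $F=(\operatorname{tr}\Sigma_T^2)^{1/2}$. Given the path, $O$ has mean $\|\Delta\|^2$ and variance

$$F^2+2\Delta^\top\Sigma_T\Delta\le F^2+2F\|\Delta\|^2.$$

By Chebyshev's inequality, the conditional probability that $O<-\kappa$ is at most

$$\min\Big\{1,\frac{F^2+2F\|\Delta\|^2}{(\kappa+\|\Delta\|^2)^2}\Big\}\le\min\Big\{1,\frac{F^2}{\kappa^2}+\frac F{2\kappa}\Big\}\le\frac{2F}\kappa.$$

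Take $\kappa=\eta\log N$ and bound $\mathbb E[F]$ by (8). Since

$$\|X-X'\|^2=\|X-\bar a\|^2+\|X'-\bar a\|^2-2O,$$

the claim holds with $p_N=2N^{-\eta^2}+4\eta^{-3/2}(\log N)^{-1/2}$. □

### 3.2 Critical Radius

**Theorem 3.2** (Critical Radius). *Fix $n\ge1$ and $\epsilon\in(0,1)$, and let*

$$\delta_N=\sigma\sqrt{\frac{2n}{n+1}\log N}.$$

1. *There is a sequence $\gamma_N\to0$, depending only on $n$ and $\epsilon$, such that for every covariate dimension, every problem and every dataset,*
$$v_\sigma(M_N)\le w_{(1+\epsilon)\delta_N}(M_N)+L\gamma_N.$$
2. *There are datasets for Example 1.2 with $w_{(1-\epsilon)\delta_N}(M_N)=0$ and $v_\sigma(M_N)\to1/(n+1)$.*

The limit in the second part is the cost of ignoring the covariate altogether.

*Proof.* For the first part, let $\delta=(1+\epsilon)\delta_N$ and fix $(z_0,z)$. Define

$$t_i=\sup_{\|b\|\le\delta}\ell(z_0,z(x_i+b),\xi_i),\qquad D_i=\{c\in Z:\ell(z_0,c,\xi_i)\le t_i\}.$$

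The sets $D_i$ are compact and convex, and $z(u)\in D_i$ whenever $\|u-x_i\|\le\delta$.

Take $T$ and $p_N$ from Lemma 3.1 and let $K=\lceil p_N^{-1/3}\rceil$. Put $I_0=I$ and draw $I_1,\dots,I_K$ independently from $\pi_T$. These $K+1$ indices are exchangeable. Let $c_j$ be the point of least norm in $\bigcap_{l\ne j}D_{I_l}$, or a fixed point of $Z$ if that set is empty. We show that $c_0\in D_I$ with high probability, using the support constraint argument of Calafiore and Campi (2005).

Let $\mathcal E$ be the event that the points $x_{I_j}$ have mutual distances at most $2(1+\epsilon)\sqrt{\log N}$. Its complement has probability at most $K^2p_N$. On $\mathcal E$, Jung's theorem places any $n+1$ of these points in a ball of radius $\delta$, so the corresponding sets $D_{I_j}$ meet. By Helly's theorem all $K+1$ sets meet. Let $c$ be the point of least norm in their intersection.

If $c=0$, then $c_j=c$ for every $j$. Otherwise, apply Helly's theorem to the sets $D_{I_j}$ together with the open ball $\{c':\|c'\|<\|c\|\}$. It yields at most $n$ of the sets whose intersection misses this ball. For every other index $j$ we have $c_j=c\in D_{I_j}$. Since $\mathcal E$ is symmetric in the indices, exchangeability gives

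$$\mathbb P[c_0\notin D_I]\le K^2p_N+\frac n{K+1}=:\gamma_N\to0.$$

The decision $c_0$ depends only on $Y_T$ and fresh randomness. Moreover, $Y_T=TY_1+(B_T-TB_1)$, and the last term is independent of $(I,Y_1)$. Thus $c_0$ and $I$ are conditionally independent given $Y_1$. The plan $z'(u)=\mathbb E[c_0\mid Y_1=u]$ belongs to $\mathcal F$, and Jensen's inequality gives

$$V(z_0,z')\le\ell_0(z_0)+\mathbb E[\ell(z_0,c_0,\xi_I)]\le\ell_0(z_0)+\frac1N\sum_it_i+L\gamma_N=W(z_0,z)+L\gamma_N.$$

For the second part, let $d=N$ and $R=(1-\epsilon/2)\sqrt{2\log N}$. Let $x_i$ be $R$ times the $i$th coordinate vector, and $\xi_i=i\bmod(n+1)$. Any $n+1$ of these points have circumradius $R\sqrt{n/(n+1)}>(1-\epsilon)\delta_N$. Every $u$ is therefore within $(1-\epsilon)\delta_N$ of at most $n$ data points. Ordering everything from the first supplier that fails at none of these points costs zero.

With $G\sim\mathcal N(0,I)$, minimizing pointwise in (2) gives

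$$v_\sigma(M_N)=\mathbb E\Big[\min_j\frac1N\sum_{i:\,\xi_i=j}\exp(RG_i-R^2/2)\Big].$$

Multiply each summand by the indicator of $G_i\le R+\sqrt R$. The resulting variables are independent, have mean $\Phi(\sqrt R)\to1$, and are bounded by $\exp(R^2/2+R^{3/2})=o(N)$. Their variances are thus $o(N)$, so each of the $n+1$ truncated normalized sums tends to $1/(n+1)$ in probability. This gives $\liminf v_\sigma(M_N)\ge1/(n+1)$. An equal split among the suppliers gives the matching upper bound. □

## 4 Discussion

### 4.1 Wasserstein Sets of Finite Order

The order infinity in (3) is necessary for a multiplicative comparison. Consider the two-point data of Section 1. A Wasserstein adversary of order $p$ and radius $\delta<R$ can move a fraction $(\delta/R)^p$ of both points to the origin, so every plan costs at least $(\delta/R)^p/2$. In contrast, $v_k\le\mathbb P[\|\tilde e\|\ge R]=o(R^{-p})$ whenever the noise has a finite $p$th moment.

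A bound with an additive term remains valid. Under a perturbation of the covariates of order $p$ and radius $\rho$, Markov's inequality and (4) bound the cost of $(z_0,\bar z)$ by $V(z_0,z)/\tau+L(\rho/\delta)^p$.

### 4.2 Covariate-Dependent Noise

Van Parys and Bennouna (2022, Remark 2.2) also allow the noise to depend on the covariate. A fixed mechanism of this kind cannot improve on Theorem 2.5.

Let the perturbed covariate have density $k(u\mid x)$, with mean squared displacement at most $h^2$ for every $x$. If it achieves the factor $\exp(\lambda)$, translating the example in Theorem 2.3 shows that

$$\int\min_jk(u\mid c-b_j)\,\mathrm du\ge\exp(-\lambda)$$

for all $c$ and all $\|b_j\|\le\delta$. For a cube $Q$, put $\bar k(y)=|Q|^{-1}\int_Qk(x+y\mid x)\,\mathrm dx$. This density has second moment at most $h^2$. If $Q'$ is the set of centers of $\delta$-balls contained in $Q$, then

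$$\bar k(y+b_j)\ge|Q|^{-1}\int_{Q'}k(c+y\mid c-b_j)\,\mathrm dc.$$

Hence $\tau_{n+1}(\bar k,\delta)\ge\exp(-\lambda)|Q'|/|Q|$. For large cubes, the lower bound in the proof of Theorem 2.5 applies to $\bar k$.

## A Elementary Estimates

**Lemma A.1.** *Let $d\ge2$.*

*(i) If $\theta$ is uniform on the unit sphere, $m\ge2$ and $\|b_j\|\le1$, then*
$$\mathbb E\Big[\max_{j\le m}\langle\theta,b_j\rangle_+\Big]\le\sqrt{1-(2m)^{-2/(d-1)}}.$$

*(ii) If $b$ is uniform on the unit ball and $0\le a\le\alpha\le1$, then its first coordinate exceeds $a$ with probability at least $\sqrt{d/(2\pi)}\,(\alpha-a)(1-\alpha^2)^{d/2}$.*

*(iii) If $0<\lambda\le2$ and $v>0$, then $\exp(-\lambda/\sqrt v)\le\exp(-\lambda)\big(1+\lambda(v-1)/2\big)$.*

*Proof.* (i) The first coordinate $\theta_1$ has density proportional to $(1-t^2)^{(d-3)/2}$. Under the substitution $t^2=a^2+(1-a^2)y^2$ with $y\in[0,1]$, we have $1-t^2=(1-a^2)(1-y^2)$ and $\mathrm dt\le(1-a^2)\,\mathrm dy$. Hence

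$$\mathbb P[\theta_1>a]\le\tfrac12(1-a^2)^{(d-1)/2}\qquad\forall a\in[0,1].$$

Let $A$ be the maximum in the statement and $H=-\frac{d-1}2\log(1-A^2)$. A union bound gives $\mathbb P[H>t]\le\frac m2\exp(-t)$, so $\mathbb E[H]\le1+\log(m/2)\le\log(2m)$. Since $A=\sqrt{1-\exp(-2H/(d-1))}$ is concave and increasing in $H$, Jensen's inequality proves the claim.

(ii) The first coordinate of $b$ has density $c_d(1-t^2)^{(d-1)/2}$, where

$$c_d=\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\ge\sqrt{\frac d{2\pi}}$$

by log-convexity of $\Gamma$. Integrate this density over $[a,\alpha]$.

(iii) The function $g(v)=\exp(-\lambda/\sqrt v)$, with $g(0)=0$, is convex on $[0,\lambda^2/9]$ and concave afterwards. The right side is its tangent at $v=1$, which dominates $g$ on the concave part. The tangent is nonnegative at zero because $\lambda\le2$. It therefore dominates $g$ at both ends of the convex part, and hence on all of it. □
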